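\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\linspan}{\operatorname{span}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title{Multidirectional subspace expansion and the complexity of\\
extremal generalized singular values in Hilbert scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the number of matrix-vector products needed for an extremal generalized singular value of $(A,B)$ grows with the condition number $\kappa$ of $B$, under the link condition of regularization theory: $A^*\!A$ is spectrally equivalent to $(B^*B)^{-a}$. We assume exact arithmetic, a fixed relative gap, and a starting vector of fixed quality. Let $\beta$ be the fractional part of $a$. The exponent of $\kappa$ is $\beta(1-\beta)$ for the smallest generalized singular value. For the largest it is $1-a$ if $a<1$, and $\beta(1-\beta)$ at high accuracy if $a\ge1$. Davidson-type methods that multiply by $A^*\!A$ and $B^*B$ separately attain these exponents. No randomized algorithm attains a smaller exponent for all dimensions and all equivalence constants. For $a\ge1$, two extra products per step give the largest value to relative accuracy $\eps$ in $\cO(\eps^{-1/2})$ steps, independently of $\kappa$, and this exponent is optimal in the same sense for $1<a<2$. In contrast, expansion with the residual alone can require a number of steps proportional to $\kappa$ to halve the error, for every $a>0$.
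\end{abstract}

\section{Introduction}

The generalized singular value decomposition (GSVD) \cite{PS81} is a basic tool for general form Tikhonov regularization \cite{Han98}. In this application $A$ discretizes a smoothing operator and $B$ a differential operator, so the condition number $\kappa$ of $B$ grows as the mesh is refined. For large problems only a few extremal generalized singular values are affordable, and one would like to obtain them from products with $A$, $B$, and their transposes.

The Lanczos-type method of Zha \cite{Zha96}, the Jacobi--Davidson method of Hochstenbach \cite{Hoc09}, and recent successors \cite{HJ23,FJ26} solve a linear system or least squares problem in every step. General complexity bounds are due to Ge et al.\ \cite{GJKNS16} and Allen-Zhu and Li \cite{AL17}. For a fixed gap, and up to logarithms, they are proportional to $\kappa$ for the largest generalized singular value and to the condition number of $A$ for the smallest. Zwaan and Hochstenbach \cite{ZH17} proposed two methods without inner solves. The first, GDGSVD, expands the search space with a residual. The second, MDGSVD, is multidirectional: it expands with the products by $A^*\!A$ and $B^*B$ separately. It was up to about twenty-five times cheaper on their regularization problems, but their convergence bound does not distinguish between the two methods. This raises the question of how much separate use of the two matrices can gain.

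We answer this question for the standard model of regularization in Hilbert scales \cite{Nat84,EHN96}, in which $A$ smooths with order $a>0$ relative to $B$. We work in exact arithmetic, with a fixed relative gap and a starting vector of fixed quality. Write $\beta$ for the fractional part of $a$. We show that about $\kappa^{\beta(1-\beta)}\le\kappa^{1/4}$ products suffice for the smallest generalized singular value, and also for the largest if $a\ge1$. For $a<1$, about $\kappa^{1-a}$ products suffice for the largest. Our main result is that these exponents cannot be lowered by any algorithm that works in all dimensions and for all constants in the model. For the largest value and $a>1$ this statement concerns high accuracy, since a fixed accuracy can then be reached at a cost independent of $\kappa$. Thus, for $a\ge1$, the exponent is periodic in the smoothing order and vanishes exactly at the integers. Residual expansion gains nothing from the smoothing in the worst case. Our algorithms are multidirectional, but we make no claim about MDGSVD itself, which also truncates the search space.

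Several ingredients have a history. Preconditioning with an operator of opposite order, which is our case $a=1$, is due to Steinbach and Wendland \cite{SW98}; see also \cite{Hip06}, and \cite{GSU19} for the effect of mismatched mapping properties. Egger and Neubauer \cite{EN05} use the Hilbert scale to precondition iterative regularization. Our convergence lemma adapts Nemirovski's orthogonality argument for subspace methods \cite{NZ05,DT20}; for earlier estimates for generalized Davidson see \cite{Ovt03}. The passage from polynomial inapproximability to randomized lower bounds follows Chewi et al.\ \cite{CDLLN24} and Derezi\'nski, Epperly, and Meyer \cite{DEM26}, who treat a single matrix. To our knowledge the exponents are new, as is the construction of the noncommuting pairs that show them to be sharp.

Section~\ref{sec:model} defines the problem and states the main theorem. Section~\ref{sec:md} proves the upper bounds, and Section~\ref{sec:res} treats residual expansion. We construct the hard pairs in Section~\ref{sec:fam}, derive the lower bounds in Section~\ref{sec:low}, and conclude in Section~\ref{sec:con}.

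\section{The GSVD in Hilbert scales}\label{sec:model}

Let $A$ and $B$ be real matrices with $n$ columns, and put $N=A^*\!A$ and $M=B^*B$. The Hilbert scale generated by $B$ has the norms $\|x\|_\sigma=\|M^{\sigma/2}x\|$ for real $\sigma$. For a positive definite matrix $G$ we write $\|x\|_G^2=x^*Gx$. We say that $(A,B)$ belongs to $\cP(a,\gamma,\kappa)$ if the extremal singular values of $B$ are $1$ and $\kappa$, and the \emph{link condition}
\begin{equation}\label{eq:link}
 \gamma^{-1}\|x\|_{-a}\le\|Ax\|\le\|x\|_{-a},
 \qquad\text{that is,}\qquad
 \gamma^{-2}M^{-a}\preceq N\preceq M^{-a},
\end{equation}
holds. The two constants equal to $1$ are normalizations. The model example consists of invertible elliptic operators of orders $-a$ and $1$ on a periodic domain, discretized so that $\gamma$ stays bounded while $\kappa\to\infty$. The matrices $M$ and $N$ need not commute, and $n$ is unrestricted.

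To treat both ends of the spectrum together, let
\[
 (E,G)=(N,M)\ \text{ for the largest value},\qquad
 (E,G)=(M,N)\ \text{ for the smallest value}.
\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $(E,G)$, so that $\lambda_1$ equals $\sigma_{\max}^2$ or $\sigma_{\min}^{-2}$. Let $x_1$ be a corresponding eigenvector with $\|x_1\|_G=1$, and put $\rho(x)=x^*Ex/x^*Gx$. For the largest value, \eqref{eq:link} gives $\gamma^{-2}\le\lambda_1\le1$.

An algorithm receives $a,\gamma,\kappa,\eps$ and a starting vector $w$, with the promise
\begin{equation}\label{eq:promise}
 \lambda_2\le\lambda_1/4,\qquad \rho(w)\ge\lambda_1/2 .
\end{equation}
This removes the usual dependence on the gap and on the starting vector. The algorithm may multiply arbitrary, adaptively and randomly chosen vectors by $A$, $A^*$, $B$, or $B^*$; all other exact computation is free. With probability at least $2/3$ it must return a number $\theta$ with $|\theta-\lambda_1|\le\eps\lambda_1$, where $0<\eps<1$. We write $Q_{\max}$ and $Q_{\min}$ for the least number of products with which this can be done for all such inputs in $\cP(a,\gamma,\kappa)$.

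Throughout, $j=\lfloor a\rfloor$, $\beta=a-j$, and
\[
 p_{\min}=\beta(1-\beta),\qquad
 p_{\max}=\begin{cases}1-a,&0<a<1,\\ \beta(1-\beta),&a\ge1.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $a>0$.
\begin{enumerate}
\item For every $\gamma\ge1$, with constants that depend only on $a$ and $\gamma$,
\[
 Q_{\min}=\cO\big(\kappa^{p_{\min}}\log(2/\eps)\big),\qquad
 Q_{\max}=\cO\big(\kappa^{p_{\max}}\log(2\kappa)\log(2/\eps)\big).
\]
If $a\ge1$, then also $Q_{\max}=\cO(\eps^{-1/2})$. If $a$ is an integer, then also $Q_{\max}=\cO(\log^2(2/\eps))$. The algorithms are deterministic and return a vector whose Rayleigh quotient is $\theta$.
\item Suppose that $a$ is not an integer, and let $0<\eta<1$. There are $\gamma\ge1$ and $c>0$, depending only on $a$ and $\eta$, such that for all $\kappa\ge1/c$ and $\eps\le c$,
\[
 Q_{\min}\ge c\,\kappa^{(1-\eta)p_{\min}},\qquad
 Q_{\max}\ge\begin{cases}
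 c\,\kappa^{(1-\eta)p_{\max}},&a<1,\\[2pt]
 c\,\min\{\kappa^{p_{\max}},\eps^{-p_0}\}^{1-\eta},&a>1.
 \end{cases}
\]
Here $p_0=1/2$ if $1<a<2$, and $p_0=p_{\max}/(2a+2)$ if $a>2$.
\end{enumerate}
\end{theorem}

The bounds match up to logarithms and an arbitrarily small loss in the exponent, except that for the largest value with $a>2$ we need $\eps\le\kappa^{-2a-2}$. In particular, the theorem tells us when mesh-independent convergence is possible.

\begin{corollary}
Fix $a>0$. The cost $Q_{\max}$ is bounded independently of $\kappa$, for all $\gamma$ and $\eps$, if and only if $a\ge1$. For every $\gamma$ it is bounded by a polynomial in $\log(2/\eps)$, independently of $\kappa$, if and only if $a$ is an integer. The cost $Q_{\min}$ is bounded independently of $\kappa$, for all $\gamma$ and $\eps$, if and only if $a$ is an integer.
\end{corollary}

\section{Multidirectional subspace expansion}\label{sec:md}

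We expand the search space with $Tr$, where $r$ is the residual and $T$ is a polynomial in the noncommuting matrices $M$ and $N$. The vector $Tr$ is formed from separate products with $A^*\!A$ and $B^*B$. The extraction can be carried out with the projected GSVD of \cite[Sec.~2]{ZH17}.

\begin{algorithm}[Multidirectional Davidson]\label{alg:md}\strut\\
\textbf{Input:} Pair $(A,B)$, starting vector $w$, positive definite polynomial $T$ in $M$ and $N$.\\
\textbf{Output:} Approximations $(\theta_k,w_k)$ to $(\lambda_1,x_1)$.\\
1. Let $\cW_0=\linspan\{w\}$.\\
2. \textbf{for} $k=0,1,\dots$ \textbf{do}\\
3. \quad Extract the largest Ritz pair $(\theta_k,w_k)$ of $(E,G)$ from $\cW_k$, with $\|w_k\|_G=1$.\\
4. \quad Let $r_k=(E-\theta_kG)w_k$.\\
5. \quad Obtain $\cW_{k+1}$ by adding $Tr_k$, and optionally other directions, to $\cW_k$.\\
6. \textbf{end}
\end{algorithm}

Write $\delta_k=\lambda_1-\theta_k$. Expanding $w_k$ in eigenvectors gives the standard bound
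\begin{equation}\label{eq:sin}
 1-(x_1^*Gw_k)^2\le\delta_k/(\lambda_1-\lambda_2).
\end{equation}

\begin{lemma}\label{lem:dav}
Suppose that $0\prec T\preceq G^{-1}$ and $\theta_0>\lambda_2$. Then for $l\ge0$ and $k\ge1$,
\[
 \delta_{l+k}\le\frac{4\lambda_1}{k^2}\,\frac{\lambda_1-\lambda_2}{\theta_0-\lambda_2}\,
 \min_{y\in\cW_l}\|x_1-y\|_{T^{-1}}^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\delta_{l+k}>0$. Put $g=(\theta_0-\lambda_2)/(\lambda_1-\lambda_2)$. For $i\le l+k$ we have $x_1^*r_i=\delta_i\,x_1^*Gw_i$, so \eqref{eq:sin} gives $(x_1^*r_i)^2\ge g\delta_i^2>0$.

The vector $d=Tr_i/\lambda_1$ satisfies $\|d\|_G\le\|r_i\|_T/\lambda_1\le1$, because $TGT\preceq T$ and $\|r_i\|_{G^{-1}}\le\lambda_1$. Hence
\[
 (w_i+d)^*(E-\theta_iG)(w_i+d)\ge 2r_i^*d-\lambda_1\|d\|_G^2\ge\|r_i\|_T^2/\lambda_1 .
\]
Since $w_i+d\in\cW_{i+1}$ and $\|w_i+d\|_G\le2$, we obtain $\delta_i-\delta_{i+1}\ge\|r_i\|_T^2/(4\lambda_1)$.

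Each $r_i$ is orthogonal to $\cW_i$. The residuals are therefore mutually $T$-orthogonal, and $r_i^*y=0$ for $y\in\cW_l$ and $i\ge l$. By Bessel's inequality,
\[
 \|x_1-y\|_{T^{-1}}^2\ge\sum_{i=l}^{l+k-1}\frac{(x_1^*r_i)^2}{\|r_i\|_T^2}
 \ge\frac{g}{4\lambda_1}\sum_{i=l}^{l+k-1}\frac{\delta_i^2}{\delta_i-\delta_{i+1}}
 \ge\frac{g}{4\lambda_1}\sum_{i=l}^{l+k-1}\Big(\frac1{\delta_{i+1}}-\frac1{\delta_i}\Big)^{-1}.
\]
The last sum is at least $k^2\delta_{l+k}$ by the Cauchy--Schwarz inequality.
\end{proof}

The simplest choice is $T=N$. It costs two extra products per step and requires no knowledge of $a$, $\gamma$, or $\kappa$.

\begin{proposition}\label{prop:mesh}
Let $(A,B)\in\cP(a,\gamma,\kappa)$ with $a\ge1$, and assume \eqref{eq:promise} for the largest value. Then Algorithm~\ref{alg:md} with $T=A^*\!A$ satisfies $\delta_k\le12\gamma^4\lambda_1/k^2$.
\end{proposition}

\begin{proof}
We have $N\preceq M^{-1}$ and $M^a\preceq N^{-1}\preceq\gamma^2M^a$. Since $Nx_1=\lambda_1Mx_1$,
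\[
 \|x_1\|_{N^{-1}}^2\le\gamma^2\|Mx_1\|_a^2=\gamma^2\lambda_1^{-2}\|Nx_1\|_a^2
 \le\gamma^2\lambda_1^{-2}x_1^*Nx_1=\gamma^2/\lambda_1\le\gamma^4 .
\]
Apply Lemma~\ref{lem:dav} with $l=0$ and $y=0$, noting that $(\lambda_1-\lambda_2)/(\theta_0-\lambda_2)\le3$.
\end{proof}

For linear convergence we want $T$ to be equivalent to $G^{-1}$. The key is to pair $N$ with
\[
 P=M^j\big(I+\kappa^{-2(1-\beta)}M\big).
\]
For $1\le\mu\le\kappa^2$, the weighted inequality of arithmetic and geometric means gives
\[
 \kappa^{-2\beta(1-\beta)}\le\mu^{-\beta}+\kappa^{-2(1-\beta)}\mu^{1-\beta}\le2 .
\]
The middle expression describes the eigenvalues of $PM^{-a}$. By \eqref{eq:link}, therefore,
\begin{equation}\label{eq:NP}
 \text{the eigenvalues of $NP$ lie in }\big[\gamma^{-2}\kappa^{-2\beta(1-\beta)},\,2\big].
\end{equation}

\begin{proposition}\label{prop:lin}
Let $(A,B)\in\cP(a,\gamma,\kappa)$ and assume \eqref{eq:promise}. There is a polynomial $T$ in $M$ and $N$ for which Algorithm~\ref{alg:md} satisfies $\delta_{l+10}\le\delta_l/2$ for all $l$. One step costs $\cO(\kappa^{p_{\min}})$ products for the smallest value and $\cO(\kappa^{p_{\max}}\log(2\kappa))$ for the largest, with constants that depend only on $a$ and $\gamma$.
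\end{proposition}

\begin{proof}
Suppose that $\frac13G^{-1}\preceq T\preceq G^{-1}$. Lemma~\ref{lem:dav} with $y=(x_1^*Gw_l)w_l$, together with \eqref{eq:sin}, gives
\[
 \delta_{l+k}\le\frac{12\lambda_1}{\theta_0-\lambda_2}\,\frac{\delta_l}{k^2}\le\frac{48\,\delta_l}{k^2}.
\]
It remains to construct such a $T$. Let $X$ and $Y$ be positive definite, with the eigenvalues of $YX$ in a known interval $[\mu_0,\mu_1]$, and let $0<\tau<1$. Chebyshev iteration provides a polynomial $\phi$ of degree $\cO(\sqrt{\mu_1/\mu_0}\,\log(2/\tau))$ such that $Z=\phi(YX)Y$ is symmetric and
\begin{equation}\label{eq:cheb}
 \|X^{1/2}ZX^{1/2}-I\|\le\tau .
\end{equation}

For the smallest value take $(X,Y)=(N,P)$, $\tau=\frac12$, and $T=\frac23Z$, and use \eqref{eq:NP}. For the largest value with $a<1$ take $(X,Y)=(M,N)$, with the same $\tau$ and $T$. The eigenvalues of $NM$ lie in $[\gamma^{-2},\kappa^{2(1-a)}]$.

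For the largest value with $a\ge1$ take $(X,Y)=(P,N)$ and $\tau=\kappa^{-j}/2$. The matrix $S=PM^{-1}$ is a polynomial in $M$ with condition number at most $\kappa^{2j}$. Hence
\[
 M^{1/2}ZSM^{1/2}-I=S^{-1/2}\big(P^{1/2}ZP^{1/2}-I\big)S^{1/2}
\]
has norm at most $\frac12$, and $T=(ZS+SZ)/3$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Propositions~\ref{prop:mesh} and~\ref{prop:lin} give everything except the bound for integer $a$. In that case take $Z$ from \eqref{eq:cheb} with $(X,Y)=(P,N)$, at a cost of $\cO(\log(2/\tau))$ products. We have $M\preceq P\preceq2M^a$ and $\|M^{a/2}NM^{a/2}\|\le1$. In the operator norm induced by $M$ it follows that
\[
 \|ZSN-M^{-1}N\|_M\le\|M^{1/2}P^{-1/2}\|\,\tau\,\|P^{1/2}M^{-1}NM^{-1/2}\|\le\sqrt2\,\tau .
\]
Consequently $\|(ZSN)^k-(M^{-1}N)^k\|_M\le\lambda_1^k((1+\sqrt2\gamma^2\tau)^k-1)$. Let $\|w\|_M=1$, so that $(x_1^*Mw)^2\ge\frac13$. For $k\gamma^2\tau\le1$, the vector $\lambda_1^{-k}(ZSN)^kw$ differs from $(x_1^*Mw)x_1$ by $\cO(4^{-k}+k\gamma^2\tau)$ in the $M$-norm. Choose $k=\cO(\log(2/\eps))$ and let $\tau$ be a small multiple of $\eps/(k\gamma^2)$. The Rayleigh quotient of this vector then has the required accuracy.
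\end{proof}

\section{Residual expansion}\label{sec:res}

Without restarts, GDGSVD \cite{ZH17} is Algorithm~\ref{alg:md} with $T=I$ and no other directions. Close to the solution it behaves like the conjugate gradient method, as is well known for Davidson-type methods \cite{SS98}. This prevents it from using the link condition, even if $M$ and $N$ commute.

\begin{proposition}\label{prop:res}
Let $a>0$, $\kappa\ge10$, and $1\le k\le\kappa/10$. There are a pair in $\cP(a,1,\kappa)$ and a starting vector satisfying \eqref{eq:promise} such that unrestarted GDGSVD for the largest value has $\delta_k>\delta_0/2$.
\end{proposition}

\begin{proof}
Take $B=M^{1/2}$ and $A=M^{-a/2}$ with $M=\diag(1,M_1)$, where $M_1$ is diagonal with extremal eigenvalues $4$ and $\kappa^2$. Then $\lambda_1=1$ and $\lambda_2\le\frac14$. The matrix $L=M_1-M_1^{-a}\succeq M_1/2$ has condition number $\chi\ge(\kappa^2-1)/4$.

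For a vector $f$, let $f_l$ minimize $\|\cdot\|_L$ over $f+\linspan\{Lf,\dots,L^lf\}$. These are the errors of the conjugate gradient method, whose Chebyshev bound is attained \cite{Gre79}. That is, we can choose the $k+1$ eigenvalues of $M_1$ and the vector $f$ so that
\[
 \frac{\|f\|_L}{\|f_k\|_L}=\cosh\Big(k\log\frac{\sqrt\chi+1}{\sqrt\chi-1}\Big)\le\cosh(0.51)<\sqrt2 .
\]

Start from $w=(1,\tau f)$ and let $\tau\to0$. For every $y$,
\begin{equation}\label{eq:loc}
 1-\rho\big((1,\tau y)\big)=\frac{\tau^2\|y\|_L^2}{1+\tau^2\|y\|_{M_1}^2}.
\end{equation}
We claim that the $l$th Ritz vector is a multiple of $(1,\tau(f_l+o(1)))$ for $l\le k$. Suppose this holds up to index $l<k$. Then the residuals $r_i$, $i\le l$, are multiples of $(\cO(\tau),Lf_i+o(1))$. Hence the vectors in $\cW_{l+1}$ with first entry $1$ are the vectors $(1,\tau y)$ with
\[
 y\in f+\linspan\{Lf_i+o(1):0\le i\le l\}.
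\]
The vectors $Lf_0,\dots,Lf_l$ form a basis of $\linspan\{Lf,\dots,L^{l+1}f\}$. Since $\delta_{l+1}\le\delta_0=\cO(\tau^2)$, the next Ritz vector has a nonzero first entry, and by \eqref{eq:loc} its $y$ stays bounded. Thus \eqref{eq:loc} implies $y\to f_{l+1}$, which proves the claim. Finally, $\delta_k/\delta_0\to\|f_k\|_L^2/\|f\|_L^2>\frac12$.
\end{proof}

On the same inputs, Proposition~\ref{prop:lin} halves the error with $\cO(\kappa^{p_{\max}}\log(2\kappa))$ products, and $p_{\max}<1$ for every $a>0$.

\section{Polynomial families of matrix pairs}\label{sec:fam}

From now on $a$ is not an integer. We construct pairs that depend polynomially on a real parameter $t\in[-R,R]$, but for which $G^{-1}$ has poles at $t=\pm\mathrm i\sqrt2$. An algorithm with few products only sees polynomials of low degree in $t$, and these cannot resolve the poles. The difficulty is that $N(t)$ must be a polynomial and yet be equivalent to a negative fractional power of $M(t)$.

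Matrices in this section are square and may be complex. We fix
\[
 s=1-\beta,\qquad 0<\nu<\min\{s,1-s\}.
\]
Constants in $\lesssim$ and $\asymp$ depend only on $a$ and $\nu$.

The first step is an explicit matrix $K$ for which $K^*K$ is equivalent to $M^s$. The construction was suggested by the way boundary conditions behave under interpolation of Sobolev spaces \cite{LM72}. Let $\ell_-,\ell_+\ge0$ be integers, and let $C$ and $H$ be $m\times m$ matrices such that, for all $y$,
\begin{equation}\label{eq:CH}
 \|y\|\lesssim\|Cy\|\lesssim\|Hy\|,\qquad
 \|Hy\|\lesssim2^{(s-\nu)\ell_+}\|y\|,\qquad
 \|Hy\|\lesssim2^{(1-s-\nu)\ell_-}\|Cy\|.
\end{equation}
Write vectors in blocks $x=(x_*,x_{-\ell_-},\dots,x_{\ell_+})$ of length $m$. Put $u_k=2^{-sk+\nu|k|}$, and let $\chi_k=1$ for $k>0$ and $\chi_k=0$ otherwise. Define $B$ and $K$ by
\begin{equation}\label{eq:BK}
\begin{aligned}
 (Bx)_*&=Cx_*,&\qquad (Bx)_k&=2^k(x_k+u_kHx_*),\\
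 (Kx)_*&=Hx_*,& (Kx)_k&=2^{sk}(x_k+\chi_ku_kHx_*).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:ladder}
Under \eqref{eq:CH} we have $\|B\|\lesssim2^{\ell_+}$, $\|B^{-1}\|\lesssim2^{\ell_-}$, and $\|Kx\|\asymp\|x\|_s$.
\end{lemma}

\begin{proof}
The bound on $B$ follows from \eqref{eq:CH} and $(\sum_k4^ku_k^2)^{1/2}\lesssim2^{(1-s+\nu)\ell_+}$. If $y=Bx$, then $x_*=C^{-1}y_*$ and $x_k=2^{-k}y_k-u_kHC^{-1}y_*$. The bound on $B^{-1}$ thus follows from \eqref{eq:CH} and $(\sum_ku_k^2)^{1/2}\lesssim2^{(s+\nu)\ell_-}$.

Let $\xi=Kx$. Then
\begin{equation}\label{eq:xi}
 x_k=2^{-sk}\xi_k-\chi_ku_k\xi_*,\qquad
 (Bx)_k=2^{(1-s)k}\xi_k+(1-\chi_k)2^ku_k\xi_* .
\end{equation}
Both $\sum_{k>0}u_k^2$ and $\sum_{k\le0}4^ku_k^2$ are $\lesssim1$. Let $\Omega$ multiply block $k$ by $2^k$ and leave block $*$ unchanged. Then \eqref{eq:CH} and \eqref{eq:xi} give $\|x\|\lesssim\|\Omega^{-s}\xi\|$ and $\|Bx\|\lesssim\|\Omega^{1-s}\xi\|$. The Heinz--Kato inequality \cite{Kat61} states that $\|Y\|\le c$ and $\|M^{1/2}Y\Omega^{-1}\|\le c$ imply $\|M^{s/2}Y\Omega^{-s}\|\le c$. With $Y=K^{-1}\Omega^s$ it yields $\|x\|_s\lesssim\|\xi\|$.

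For the converse, observe that
\begin{equation}\label{eq:trace}
 u_k\|\xi_*\|\lesssim\|x\|+2^{-k}\|Bx\|\qquad\text{for every integer }k.
\end{equation}
For $-\ell_-\le k\le\ell_+$ this follows from \eqref{eq:BK}. For $k>\ell_+$ and for $k<-\ell_-$ it follows from the second and the third condition in \eqref{eq:CH}, respectively.

Suppose first that $x$ lies in the spectral subspace of $M^{1/2}$ for $[2^l,2^{l+1})$. Then $\|x\|\lesssim2^{-sl}\|x\|_s$ and $\|Bx\|\lesssim2^{(1-s)l}\|x\|_s$, so \eqref{eq:trace} with $k=l$ gives $\|\xi_*\|\lesssim2^{-\nu|l|}\|x\|_s$. Using the first identity in \eqref{eq:xi} for $k\le l$ and the second for $k>l$, we find
\[
 \frac{\|\xi_k\|}{\|x\|_s}\lesssim
 \begin{cases}
 2^{-s(l-k)}+\chi_k2^{\nu(|k|-|l|)},&k\le l,\\
 2^{-(1-s)(k-l)}+(1-\chi_k)2^{\nu(|k|-|l|)},&k>l.
 \end{cases}
\]
The second term is present only if $0<k\le l$ or $l<k\le0$. In all cases the right-hand side is therefore $\lesssim2^{-\nu|k-l|}$. Now split a general $x$ into its spectral components, which are orthogonal in $\|\cdot\|_s$. The Cauchy--Schwarz inequality for $\xi_*$ and Young's convolution inequality for the $\xi_k$ give $\|\xi\|\lesssim\|x\|_s$.
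\end{proof}

We will divide $K$ by powers of $M$. The next lemma ensures that the result can remain polynomial even though $M^{-1}$ has poles. Put $h(t)=\sqrt2+\mathrm it$.

\begin{lemma}\label{lem:div}
For every integer $q\ge1$ there are $2q\times2q$ matrix polynomials $C(t)$ and $H(t)$ of degree one with the following properties, where $F=C^*C$, $t$ is real, and constants depend on $q$.
\begin{enumerate}
\item $\|y\|\le\|Cy\|\lesssim(1+|t|)\|y\|\asymp\|Hy\|$.
\item $HF^{-l}$ is a polynomial in $t$ for $0\le l\le q$.
\item There are constant vectors $y_1,y_2$ such that $y_1^*F^{-1}y_1=1-(2+t^2)^{-1}$ and $\|C^{-1}y_2\|^2$ is a positive multiple of $\frac12+(2+t^2)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=\diag(1,\dots,q)\otimes I_2$, $f_0=q^{-1/2}\mathbf 1\otimes e_1$, $f_1=q^{-1/2}\mathbf 1\otimes e_2$, and $v=f_0+tf_1$. Define $C_0$ by
\[
 C_0f_0=\sqrt2f_0,\qquad C_0f_1=(tf_0+hf_1)/\sqrt2,
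\]
and let it be the identity on the orthogonal complement of $f_0$ and $f_1$. Put $C=C_0J^{1/2}$. Then $C_0^*C_0=I+vv^T$, so
\[
 F=J+J^{1/2}vv^TJ^{1/2}\succeq I,\qquad \det F=(2+t^2)\det J .
\]
Property 3 holds with $y_1=J^{1/2}f_0$ and $y_2=f_1$, because $(I+vv^T)^{-1}=I-vv^T/(2+t^2)$ and $C_0^{-1}f_1=(\sqrt2/h)(f_1-tf_0/2)$.

Consider the real polynomial row vectors of length $2q$, modulo those of the form $z(t)F^q$ with polynomial $z(t)$. By the Smith normal form, this quotient has dimension $\deg\det F^q=2q$. We claim that the constant rows embed into it. Let $z$ be a constant row with $zF^{-q}$ polynomial. Then $z_l=zF^{-l}$ is polynomial for $0\le l\le q$. It is also bounded on the real line, and hence constant. The identity $z_lF=z_{l-1}$ now shows that $(z_lJ^{1/2}v)v^T$ is constant, which forces $z_lJ^{1/2}v=0$ for all $t$. It follows that $z_l=zJ^{-l}$ and
\[
 zJ^{1/2-l}f_0=zJ^{1/2-l}f_1=0\qquad(l=1,\dots,q).
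\]
These are two nonsingular Vandermonde systems, so $z=0$.

By counting dimensions, every class in the quotient contains a constant row. Apply this to the rows of $tI$. We obtain a constant matrix $\Theta$ and a matrix polynomial $\widetilde H$ with $H:=tI-\Theta=\widetilde HF^q$, which gives property 2. The monic polynomial $\det H$ has degree $2q$ and is divisible by $(2+t^2)^q$, so the two are equal. Thus $H$ is nonsingular for all real $t$, and property 1 follows.
\end{proof}

A \emph{hard family} with parameters $(R,\kappa_0,\Delta)$ consists of matrix polynomials $A(t)$, $B(t)$ and a vector polynomial $b(t)$, all of degree at most $d=j+4$, such that for $|t|\le R$,
\begin{gather}
 I\preceq M\preceq\kappa_0^2I,\qquad \gamma_0^{-2}M^{-a}\preceq N\preceq M^{-a},\qquad b^*N^{-1}b\le1,\label{eq:F1}\\
 b^*G^{-1}b=\pi(t)\pm\frac{\Delta}{2+t^2}.\label{eq:F2}
\end{gather}
Here $\gamma_0\lesssim1$, $\Delta>0$, and $\pi$ is a polynomial of degree at most $d$.

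\begin{proposition}\label{prop:fam}
Let $1/p_\nu=1/(s-\nu)+1/(1-s-\nu)$. For every $R\ge1$ there are hard families with the following parameters.
\begin{enumerate}
\item[(a)] For the smallest value: $\kappa_0\lesssim R^{1/p_\nu}$ and $\Delta\gtrsim1$.
\item[(b)] For the largest value and $a<1$: $\kappa_0\lesssim R^{1/(s-\nu)}$ and $\Delta\gtrsim1$.
\item[(c)] For the largest value and $a>1$: $\kappa_0\lesssim R^{1/p_\nu}$ and $\Delta\gtrsim R^{-(2a+2)/p_\nu}$.
\item[(d)] For the largest value and $1<a<2$: $\kappa_0\lesssim R^{1/p_\nu}$ and $\Delta\gtrsim R^{-2\beta/(\beta-\nu)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $q=\lceil(j+1)/2\rceil$, and let $\ell_\pm$ be the least integers with $2^{(s-\nu)\ell_+}\ge R$ and $2^{(1-s-\nu)\ell_-}\ge R$. In case (a) take $m=1$, $C=1$, and $H=h$. In case (b) take $m=1$ and $C=H=h$, and reset $\ell_-=0$. In cases (c) and (d) take $C$ and $H$ from Lemma~\ref{lem:div}. In each case \eqref{eq:CH} holds for $|t|\le R$. With $B$ and $K$ from \eqref{eq:BK} and $M=B^*B$, define
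\[
 (A_0,B_0)=\begin{cases}
 (KM^{-q},\,B),&j=2q-1,\\
 (KM^{-q}B^*,\,B^*),&j=2q-2.
 \end{cases}
\]
In the first case $a=2q-s$. In the second case $a=2q-1-s$ and $BM^{s-2q}B^*=(BB^*)^{-a}$. Lemma~\ref{lem:ladder} therefore gives $\|A_0x\|\asymp\|(B_0^*B_0)^{-a/2}x\|$ in both cases.

Next we show that $A_0$ is a polynomial. Let $V$ be the block column with blocks $u_kH$, let $D=\diag(2^kI)$, and let $F=C^*C$. Then
\begin{equation}\label{eq:Minv}
 B^{-1}=\begin{bmatrix}C^{-1}&0\\-VC^{-1}&D^{-1}\end{bmatrix},\qquad
 M^{-1}=\begin{bmatrix}I\\-V\end{bmatrix}F^{-1}\begin{bmatrix}I&-V^*\end{bmatrix}
 +\begin{bmatrix}0&0\\0&D^{-2}\end{bmatrix}.
\end{equation}
In case (a), $M^{-1}$ is a polynomial. In case (b), $A_0=KB^{-1}$ is constant. In cases (c) and (d), say that a matrix polynomial $Y=[Y_*\ \ Y']$ has order $l$ if $Y_*F^{-l}$ is a polynomial. By Lemma~\ref{lem:div}, $K$ has order $q$. If $Y$ has order $l$ with $1\le l\le q$, then \eqref{eq:Minv} gives
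\[
 YM^{-1}=\begin{bmatrix}Y_1&\ Y'D^{-2}-Y_1V^*\end{bmatrix},\qquad Y_1=(Y_*-Y'V)F^{-1},
\]
which is a polynomial of order $l-1$. Hence $KM^{-q}$ is a polynomial. The entries of $M^{-1}$ are $\cO(t^2)$ as $|t|\to\infty$, so $A_0$ has degree at most $2q+2\le d$.

We normalize to $(\varsigma^{-a}A_0,\varsigma B_0)$, where $\varsigma\asymp2^{\ell_-}$ is such that $\sigma_{\min}(\varsigma B_0)\ge1$. We can then take $\kappa_0\asymp2^{\ell_++\ell_-}$, which gives the stated bounds on $\kappa_0$. It remains to choose $b$. It suffices to obtain \eqref{eq:F1} up to constant factors, since these can be removed by rescaling $A$, $B$, and $b$. For $m=1$ let $e_*$ be the unit vector of block $*$.

(a) Let $b_0=M^{-q}e_*$ for odd $j$ and $b_0=BM^{-q}e_*$ for even $j$. From $K^*e_*=\bar he_*$ we get $A_0^*e_*=\bar hb_0$, and hence $\|A_0^{-*}b_0\|^2=(2+t^2)^{-1}$. Take $b=\varsigma^{-a}b_0$.

(b) Here $\varsigma\asymp1$; take $b=e_*$. We have $A_0^*e_*=e_*$, so $\|A_0^{-*}b\|=1$. Moreover,
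\[
 b^*(B_0^*B_0)^{-1}b=\|B^{-1}e_*\|^2=(2+t^2)^{-1}+\textstyle\sum_ku_k^2 .
\]

(c) Take $b=\kappa_0^{-a}(y_1,0)$ for odd $j$ and $b=\kappa_0^{-a}(y_2,0)$ for even $j$. For the normalized pair, $b^*N^{-1}b\lesssim\|b\|_a^2\lesssim1$. By \eqref{eq:Minv}, the quantity $\kappa_0^{2a}\varsigma^2\,b^*G^{-1}b$ equals
\[
 y_1^*F^{-1}y_1\qquad\text{or}\qquad \|C^{-1}y_2\|^2+\|HC^{-1}y_2\|^2\textstyle\sum_ku_k^2,
\]
respectively. Since $HC^{-1}=HF^{-1}C^*$ is a polynomial of degree at most one, Lemma~\ref{lem:div} gives \eqref{eq:F2} with $\Delta\gtrsim\kappa_0^{-2a-2}$.

(d) Here $j=q=1$. Replace $B$ by $\varsigma B$ and $K$ by $\varsigma^sK$, so that $M=B^*B\succeq I$ and the normalized pair is $(A,B)$ with $A=KM^{-1}$. The constant vector $g=\varsigma^s(y_1,0)$ satisfies $|g^*x|\lesssim\|Kx\|\lesssim\|Bx\|$. Add one coordinate and put
\[
 \widetilde B=\begin{bmatrix}1&g^*\\0&B\end{bmatrix},\qquad
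 \widetilde K=\begin{bmatrix}1&g^*\\0&K\end{bmatrix},\qquad
 \widetilde M=\widetilde B^*\widetilde B,\qquad
 \widetilde A=\widetilde K\widetilde M^{-1}=\begin{bmatrix}1&0\\-Ag&A\end{bmatrix}.
\]
Then $\widetilde M$ is spectrally equivalent to $\diag(1,M)$, and $\widetilde K^*\widetilde K$ to $\diag(1,M^s)$. By operator monotonicity of the $s$th power, $\widetilde K^*\widetilde K$ is equivalent to $\widetilde M^s$. Thus the polynomial pair $(\widetilde A,\widetilde B)$ satisfies the link condition of order $2-s=a$. Let $b$ be the first unit vector. Then $\widetilde A^*b=b$, so $\|\widetilde A^{-*}b\|=1$, and
\[
 b^*\widetilde M^{-1}b=1+g^*M^{-1}g=1+\varsigma^{-2\beta}\big(1-(2+t^2)^{-1}\big).
\]
Hence $\Delta\asymp\varsigma^{-2\beta}\asymp R^{-2\beta/(\beta-\nu)}$.
\end{proof}

\section{Lower bounds}\label{sec:low}

We first show that an algorithm with few products cannot distinguish two vectors with the same low-order moments. This is a version for several matrices of the block Krylov reduction of \cite{CDLLN24,DEM26}. A \emph{word} is a product of factors from $\{A,A^*,B,B^*\}$; the empty word is $I$.

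\begin{lemma}\label{lem:hide}
Let $A$ and $B$ be real $n_0\times n_0$ matrices, and suppose that $b_0^*Wb_0=b_1^*Wb_1$ for all words $W$ of length at most $4k$. Let $U$ be a Haar distributed orthogonal matrix of order $n_1n_0$. An algorithm receives $U(e_1\otimes b_\iota)$ and makes $k$ products with $U(I_{n_1}\otimes A)U^*$, $U(I_{n_1}\otimes B)U^*$, and their transposes. As $n_1\to\infty$, the total variation distance between its transcripts for $\iota=0$ and $\iota=1$ tends to zero, uniformly over all randomized algorithms.
\end{lemma}

\begin{proof}
We let words act on each of the $n_1$ copies. Put $g_0=e_1\otimes b_\iota$, and let $g_1,\dots,g_k$ be independent standard Gaussian vectors. Let $\Gamma$ be the Gram matrix of the vectors $Wg_l$, for $0\le l\le k$ and words $W$ of length at most $k$.

We first show that the transcript can be simulated from $\Gamma$ without knowing $\iota$. Put $\cE_0=\linspan\{g_0\}$ and $\cE_l'=\cE_{l-1}+\linspan\{g_l\}$, and let $\cE_l$ be the sum of $\cE_l'$ and its images under $A,A^*,B,B^*$. The dimensions of these spaces are bounded independently of $n_1$, so we may assume that they are proper subspaces.

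We reveal $U$ gradually, beginning with $Ug_0$. Before the $l$th product, the history consists of the random seed of the algorithm, $g_1,\dots,g_{l-1}$, and the restriction of $U$ to $\cE_{l-1}$. Given this history, $U$ is uniform among the orthogonal extensions of that restriction. Let $y$ be the next query. Choose a unit vector $y'\perp U\cE_{l-1}$ with $y\in U\cE_{l-1}+\linspan\{y'\}$, by a fixed rule that uses only $y$ and $U\cE_{l-1}$. Then $U^*y'$ is uniform on the unit sphere of $\cE_{l-1}^\perp$. We may therefore generate it as the normalized projection of the fresh vector $g_l$ onto $\cE_{l-1}^\perp$. Next extend $U$ from $\cE_l'$ to $\cE_l$ by a uniformly random isometry into $(U\cE_l')^\perp$. This preserves the conditional uniformity of $U$, and it determines the answer because $U^*y\in\cE_l'$. Carrying out these steps requires only Gram--Schmidt orthogonalization among the vectors $Wg_l$ and independent randomness. It thus depends on $\iota$ only through $\Gamma$.

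It remains to compare the two laws of $\Gamma$. Let $z_i\in\mathbb R^{kn_0}$ collect the components of $g_1,\dots,g_k$ in the $i$th copy, and put $\Sigma=\sum_iz_iz_i^*$. The entries of $\Gamma$ that involve $g_0$ twice do not depend on $\iota$. Those that do not involve $g_0$ are fixed linear functions of $\Sigma$. The remaining entries are linear functions of $z_1$. They form a centered Gaussian vector whose covariances are zero or of the form $b_\iota^*Wb_\iota$, with $W$ of length at most $4k$. Its law does not depend on $\iota$ either.

Given $\Sigma$, the vector $z_1$ is distributed as $\Sigma^{1/2}$ times the first $kn_0$ coordinates of a uniform point on the unit sphere of $\mathbb R^{n_1}$. After multiplication by $\sqrt{n_1}$, these coordinates converge in total variation to a standard Gaussian vector \cite{DF87}. Since $\Sigma/n_1\to I$ in probability, the total variation distance between the law of $(z_1,\Sigma)$ and the product of its marginals tends to zero. Under this product the two laws of $\Gamma$ coincide.
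\end{proof}

\begin{proposition}\label{prop:red}
Let $\eta_1>0$. There are $\gamma\ge1$ and $c>0$, depending only on $a$, $\nu$, and $\eta_1$, with the following property. If there is a hard family with parameters $(R,\kappa_0,\Delta)$ and $R\ge100d$, then the corresponding cost $Q_{\max}$ or $Q_{\min}$ on $\cP(a,\gamma,\kappa)$ is at least $R/(50d)$ whenever $\kappa\ge\kappa_0$ and $\eps\le c\Delta^{1+\eta_1}$.
\end{proposition}

\begin{proof}
\emph{Two measures.} No polynomial $\pi$ of degree at most $R/8$ approximates $(2+t^2)^{-1}$ within $\frac1{20}$ on $[-R,R]$. Indeed, such a polynomial would satisfy $|\pi|\le0.55$ and $\pi(0)-\pi(2)\ge\frac7{30}$. But Bernstein's inequality gives
\[
 \pi(0)-\pi(2)\le2\cdot0.55\cdot\frac{R/8}{\sqrt{R^2-4}}<\frac7{30}.
\]
By duality for best uniform approximation, there are finitely supported probability measures $\mu_0,\mu_1$ on $[-R,R]$ that have the same moments up to degree $R/8$, while their integrals of $(2+t^2)^{-1}$ differ by at least $\frac1{10}$.

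Let $(A,B)$ be the direct sum of the pairs $(A(t),B(t))$ over both supports and of the pair $(\diag(1,\kappa^{-a}),\diag(1,\kappa))$. Let $b_\iota$ have the blocks $\mu_\iota(\{t\})^{1/2}b(t)$, and zeros in the last summand. Identify $\mathbb C$ with $\mathbb R^2$ to make everything real. Then $(A,B)\in\cP(a,\gamma_0,\kappa)$, and
\begin{equation}\label{eq:b}
 b_\iota^*N^{-1}b_\iota\le1,\qquad |b_0^*G^{-1}b_0-b_1^*G^{-1}b_1|\ge\Delta/10 .
\end{equation}
For $k=\lfloor R/(50d)\rfloor$ we have $d(4k+2)\le R/8$, so the hypothesis of Lemma~\ref{lem:hide} holds. Pass to the rotated copies in that lemma and keep the notation $A$, $B$, $b_\iota$. We take $n_1$ so large that the total variation distance is less than $\frac13$. None of the scalar quantities below depends on $U$.

\emph{Choice of a shift.} The eigenvalues of $(E,G)$ are at most $\Lambda$, where $\Lambda=1$ for the largest value and $\Lambda=\gamma_0^2\kappa^{2a+2}$ for the smallest. Define
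\[
 \varphi_\iota(z)=b_\iota^*(G-zE/\Lambda)^{-1}b_\iota\qquad(|z|<1).
\]
In both cases $b_\iota^*G^{-1}b_\iota\le1$. Hence $|\varphi_\iota|\le2$ for $|z|\le\frac12$, and $\varphi_\iota\ge0$ and $0\le\varphi_\iota'\le4$ on $[0,\frac12]$.

In the disc $|z|<\frac18$ slit along $[z_*,\frac18]$, the slit has harmonic measure
\[
 \frac2\pi\arcsin\frac{1-8z_*}{1+8z_*}
\]
at the origin \cite{Nev70}. Fix $z_*>0$ so small that this is at least $1/(1+\eta_1)$. Apply the two-constants theorem \cite{Nev70}, that is, the maximum principle for $\log|\varphi_0-\varphi_1|$. With \eqref{eq:b} it gives a point $z_0\in[z_*,\frac18]$ such that
\begin{equation}\label{eq:z0}
 |\varphi_0(z_0)-\varphi_1(z_0)|\ge4(\Delta/40)^{1+\eta_1}.
\end{equation}
From here on, constants may also depend on $\eta_1$.

\emph{Two inputs.} Consider
\[
 \widehat A_\iota=\begin{bmatrix}\alpha&b_\iota^*/2\\0&A\end{bmatrix},\qquad
 \widehat B=\begin{bmatrix}\omega&0\\0&B\end{bmatrix},\qquad w=e_1,
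\]
where $\omega=1$ for the largest value and $\omega=\kappa$ for the smallest. We parametrize $\alpha>0$ by $\rho(w)=\Lambda/\zeta$. This means $\alpha^2=1/\zeta$ in the first case and $\alpha^2=\zeta\kappa^2/\Lambda$ in the second.

The matrix $\widehat A_\iota^*\widehat A_\iota$ is a rank-one update of $\diag(0,N)$. Hence a number $\lambda>0$ outside the spectrum of $(N,M)$ is a squared generalized singular value of $(\widehat A_\iota,\widehat B)$ exactly when
\[
 \frac{\alpha^2}{\lambda\omega^2}+\frac14\,b_\iota^*(\lambda M-N)^{-1}b_\iota=1 .
\]
For $0<z\le\frac12$, therefore, $\Lambda/z$ is an eigenvalue of the enlarged pencil $(\widehat E,\widehat G)$ exactly when $\Phi_\iota(z)=\zeta$, where
\[
 \Phi_\iota(z)=\frac{z}{1-z\varphi_\iota(z)/4}\ \text{ (largest)},\qquad
 \Phi_\iota(z)=z\big(1+\varphi_\iota(z)/4\big)\ \text{ (smallest)}.
\]
On $[0,\frac12]$ we have $z\le\Phi_\iota(z)\le\frac32z$ and $|\Phi_\iota'|\lesssim1$. Choose $\zeta=\Phi_0(z_0)\in[z_*,\frac3{16}]$, and let $z_1$ solve $\Phi_1(z_1)=\zeta$. Both $z_0$ and $z_1$ lie in $[\frac23\zeta,\zeta]$.

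The Rayleigh quotient of the enlarged pencil is at most $\Lambda$ on a hyperplane. For the largest value this is the kernel of the first row of $\widehat A_\iota$, and for the smallest it is $e_1^\perp$. Thus the second eigenvalue is at most $\Lambda$, and the first is $\Lambda/z_\iota\ge4\Lambda$. Since also $\rho(w)\ge\frac23\Lambda/z_\iota$, both inputs satisfy \eqref{eq:promise}.

Moreover, $|b_\iota^*x|\le\|Ax\|$ and $\alpha\asymp\omega^{-a}$. After multiplying both matrices $\widehat A_\iota$ by the same constant, both pairs therefore belong to $\cP(a,\gamma,\kappa)$ for some $\gamma\lesssim1$. Finally, \eqref{eq:z0} gives
\[
 |z_0-z_1|\gtrsim|\Phi_1(z_0)-\Phi_1(z_1)|=|\Phi_1(z_0)-\Phi_0(z_0)|\gtrsim\Delta^{1+\eta_1}.
\]
For small $c$, no number is within relative distance $\eps$ of both leading eigenvalues.

Given $b_\iota$, a product with $\widehat A_\iota$, $\widehat B$, or a transpose can be simulated by one product with $A$, $B$, or a transpose. A successful algorithm with $k$ products would identify $\iota$ with probability at least $\frac23$ for each $\iota$. This contradicts the bound on the total variation distance.
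\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Combine Propositions~\ref{prop:fam} and~\ref{prop:red}. For a sufficiently small constant $c_1>0$, the conditions $\kappa\ge\kappa_0$ and $\eps\le c\Delta^{1+\eta_1}$ hold in the four cases with $\eps\le c_1$ and
\begin{align*}
 \text{(a)}\quad R&=c_1\kappa^{p_\nu},&
 \text{(c)}\quad R&=c_1\min\big\{\kappa^{p_\nu},\,\eps^{-p_\nu/((2a+2)(1+\eta_1))}\big\},\\
 \text{(b)}\quad R&=c_1\kappa^{s-\nu},&
 \text{(d)}\quad R&=c_1\min\big\{\kappa^{p_\nu},\,\eps^{-(\beta-\nu)/(2\beta(1+\eta_1))}\big\}.
\end{align*}
We have $R\ge100d$ once $\kappa$ and $1/\eps$ exceed a constant. As $\nu\to0$ we have $p_\nu\to\beta(1-\beta)$, and in case (b) we have $s=1-a$. Choosing $\nu$ and $\eta_1$ small in terms of $a$ and $\eta$ gives the stated bounds.
\end{proof}

\section{Conclusion}\label{sec:con}

Under a link condition, and with a fixed gap and a good starting vector, separate products with $A^*\!A$ and $B^*B$ change the order of the cost of an extremal generalized singular value. We have found the best exponent of $\kappa$ that holds for all dimensions and link constants. It is governed by the fractional part of the smoothing order, and for $a\ge1$ it never exceeds $1/4$. For the largest value and $a\ge1$, expanding with $A^*\!Ar$ instead of $r$ already removes the dependence on the mesh at any fixed accuracy.

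Several questions remain. The link constant in our lower bounds depends on the loss $\eta$ in the exponent, so we have not determined the exponent for a prescribed $\gamma$. For noninteger $a>2$, the best mesh-independent rate for the largest value is algebraic, but its exponent is open. The hard pairs have very large dimension, and severely ill-posed problems lie outside the model. Finally, our analysis is in exact arithmetic and we report no experiments; the powers of $B^*B$ in Proposition~\ref{prop:lin} will need care in floating point.

\begin{thebibliography}{99}
\small

\bibitem{AL17} Z.~Allen-Zhu and Y.~Li, Doubly accelerated methods for faster CCA and generalized eigendecomposition, in Proc.\ ICML, 2017; arXiv:1607.06017.

\bibitem{CDLLN24} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan, Query lower bounds for log-concave sampling, J.~ACM 71 (2024).

\bibitem{DEM26} M.~Derezi\'nski, E.~N.~Epperly, and R.~A.~Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

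\bibitem{DF87} P.~Diaconis and D.~Freedman, A dozen de Finetti-style results in search of a theory, Ann.\ Inst.\ H.~Poincar\'e Probab.\ Statist.\ 23 (1987).

\bibitem{DT20} Y.~Drori and A.~B.~Taylor, Efficient first-order methods for convex minimization: a constructive approach, Math.\ Program.\ 184 (2020).

\bibitem{EN05} H.~Egger and A.~Neubauer, Preconditioning Landweber iteration in Hilbert scales, Numer.\ Math.\ 101 (2005).

\bibitem{EHN96} H.~W.~Engl, M.~Hanke, and A.~Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, 1996.

\bibitem{FJ26} K.~Fang and Z.~Jia, The refined joint bidiagonalization method and an implicitly restarted algorithm for large GSVD computations, arXiv:2608.04360, 2026.

\bibitem{GJKNS16} R.~Ge, C.~Jin, S.~M.~Kakade, P.~Netrapalli, and A.~Sidford, Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis, in Proc.\ ICML, 2016; arXiv:1604.03930.

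\bibitem{GSU19} H.~Gimperlein, J.~Stocek, and C.~Urz\'ua-Torres, Optimal operator preconditioning for pseudodifferential boundary problems, arXiv:1905.03846, 2019.

\bibitem{Gre79} A.~Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, Numer.\ Math.\ 33 (1979).

\bibitem{Han98} P.~C.~Hansen, \emph{Rank-Deficient and Discrete Ill-Posed Problems}, SIAM, 1998.

\bibitem{Hip06} R.~Hiptmair, Operator preconditioning, Comput.\ Math.\ Appl.\ 52 (2006).

\bibitem{Hoc09} M.~E.~Hochstenbach, A Jacobi--Davidson type method for the generalized singular value problem, Linear Algebra Appl.\ 431 (2009).

\bibitem{HJ23} J.~Huang and Z.~Jia, Refined and refined harmonic Jacobi--Davidson methods for computing several GSVD components of a large regular matrix pair, arXiv:2309.17266, 2023.

\bibitem{Kat61} T.~Kato, A generalization of the Heinz inequality, Proc.\ Japan Acad.\ 37 (1961).

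\bibitem{LM72} J.-L.~Lions and E.~Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications I}, Springer, 1972.

\bibitem{NZ05} G.~Narkiss and M.~Zibulevsky, Sequential subspace optimization method for large-scale unconstrained problems, technical report, Technion, 2005.

\bibitem{Nat84} F.~Natterer, Error bounds for Tikhonov regularization in Hilbert scales, Applicable Anal.\ 18 (1984).

\bibitem{Nev70} R.~Nevanlinna, \emph{Analytic Functions}, Springer, 1970.

\bibitem{Ovt03} E.~Ovtchinnikov, Convergence estimates for the generalized Davidson method for symmetric eigenvalue problems II: the subspace acceleration, SIAM J.~Numer.\ Anal.\ 41 (2003).

\bibitem{PS81} C.~C.~Paige and M.~A.~Saunders, Towards a generalized singular value decomposition, SIAM J.~Numer.\ Anal.\ 18 (1981).

\bibitem{SS98} A.~Stathopoulos and Y.~Saad, Restarting techniques for the (Jacobi--)Davidson symmetric eigenvalue methods, Electron.\ Trans.\ Numer.\ Anal.\ 7 (1998).

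\bibitem{SW98} O.~Steinbach and W.~L.~Wendland, The construction of some efficient preconditioners in the boundary element method, Adv.\ Comput.\ Math.\ 9 (1998).

\bibitem{Zha96} H.~Zha, Computing the generalized singular values/vectors of large sparse or structured matrix pairs, Numer.\ Math.\ 72 (1996).

\bibitem{ZH17} I.~N.~Zwaan and M.~E.~Hochstenbach, Generalized Davidson and multidirectional-type methods for the generalized singular value decomposition, arXiv:1705.06120, 2017.

\end{thebibliography}

\end{document}
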